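# Fast Equilibrium Across All Basins for the Exponential Learning Rate Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

On a normalized network, weight decay is equivalent to an exponentially growing learning rate (Li & Arora, 2020). The Fast Equilibrium Conjecture (Li, Lyu & Arora, 2020) asserts that such training forgets its initialization in $O(1/\eta\lambda)$ steps, where $\eta$ is the learning rate and $\lambda$ the weight decay factor. Existing proofs give equilibrium only inside one basin. This paper proves a global version for discrete SGD, when the gradient noise is nondegenerate and its variance is comparable to the loss.

- If all local minima have zero loss, SGD mixes **across all basins**, in total variation, in $O(1/\eta\lambda)$ steps. This order is optimal, and the expected loss at equilibrium is only $\Theta(\eta\lambda)$.
- Under standard nondegeneracy conditions, the zero-loss condition is also necessary. If local minima of positive loss exist, SGD abandons the global minima for them in $O(1/\eta\lambda)$ steps and stays for a superpolynomial time.
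- All hypotheses are verified for unmodified minibatch SGD in a worked example.

## 1 Introduction

Normalization layers make the loss invariant to the scale of the weights. Li & Arora (2020) showed that weight decay (WD) then amounts to multiplying the learning rate (LR) by a fixed factor at every step. They also gave an example in which the iterates never converge. This leaves the question of what such training does in place of converging.

Li, Lyu & Arora (2020) conjectured that the *distribution* of the network function converges, in $O(1/\eta\lambda)$ steps, to a limit that does not depend on the initialization. They asked for the conditions under which this holds. The obstacle is that crossing between basins ordinarily takes exponential time. Later work therefore proved local versions, in which the equilibrium still depends on the initial basin.

We show that this obstacle disappears when the model interpolates.

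**Theorem 1.1 (Main, Informal).** *Consider SGD with WD on a nondegenerate scale-invariant loss $L$, with nondegenerate gradient noise of size $\sqrt L$. The law of the weights reaches a unique equilibrium in total variation within $O(1/\eta\lambda)$ steps if and only if every local minimum has zero loss.*

The mechanism is as follows. Near a zero-loss minimum the gradient noise vanishes, so nothing opposes the exponential growth of the LR. After $O(1/\eta\lambda)$ steps the minimum becomes unstable and the loss spikes. During a spike, both the effective LR and the noise are of constant size, so any basin can be reached with constant probability. The spike also enlarges the weights, which resets the effective LR.

Two points need real work. First, the iterates might hover at the stability threshold with small loss and never spike. Second, spikes occupy only $O(1)$ out of every $1/\eta\lambda$ steps, and two runs can be coupled at a spike only if they spike at the same step. Lemma 2.3 handles the first point, and Lemmas 2.6 and 2.7 handle the second.

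### 1.1 Related Work

**Previous work on the conjecture.** Wang & Wang (2022) treat nondegenerate critical points with standard Gaussian noise. They find a fast temporary equilibrium in each basin, followed by slow tunneling. Li, Wang & Yu (2022) assume a connected analytic manifold of minimizers. They obtain a limiting diffusion as $\eta\lambda\to0$, which mixes for initializations around that manifold. Li, Wang & Wang (2024) allow several basins and show that trajectories remain in their initial basin for exponential time. These works concern noise that persists at the minimizers. Theorem 2.1 concerns noise that vanishes there, and it gives one equilibrium for all initializations, with a total variation bound at fixed $\eta\lambda$.

**Loss spikes and noise.** Lobacheva et al. (2021) discovered periodic destabilization in normalized networks and related its frequency to $\eta\lambda$. They also observed that successive periods decorrelate the network. The intuition above builds on their picture. Full-batch gradient descent can instead oscillate near the minimizers with small loss (Lyu, Li & Arora, 2022). Noise with variance proportional to the loss was studied by Wojtowytsch (2021).

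**Techniques.** We use homogeneous test functions in the spirit of Baxendale & Stroock (1988), record times as in Pliss (1972), and the contraction argument of Hairer & Mattingly (2011).

### 1.2 Preliminaries and Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with $d\ge2$. The loss $L$ is smooth away from the origin and satisfies $L(aw)=L(w)$ for $a>0$. We normalize it so that $0\le L\le1$.

**Definition 1.2 (SGD with Weight Decay).** Put $\theta_t=w_t/|w_t|$ and
$$w_{t+1}=(1-\eta\lambda)w_t-\eta\,g_t/|w_t|.$$
Here $g_t\perp\theta_t$ is the stochastic gradient at $\theta_t$. Given the past, its law depends only on $\theta_t$ and has mean $\nabla L(\theta_t)$.

Define $\varepsilon$ by $e^{\varepsilon}=(1-\eta\lambda)^{-2}$, so that $\varepsilon\approx2\eta\lambda$. The *effective LR* is $h_t=\eta/((1-\eta\lambda)|w_t|^2)$. The state $z=(\theta,h)$ is a Markov chain with update
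$$\theta_+=\frac{\theta-hg}{\sqrt{1+v}},\qquad h_+=\frac{e^{\varepsilon}h}{1+v},\qquad v=h^2|g|^2. \tag{1}$$
The same chain describes SGD without WD under the schedule $\eta_t=\eta e^{\varepsilon(t+1/2)}$. We write $P$ for its kernel and $P_0$ for the kernel at $\varepsilon=0$. A subscript $+$ denotes evaluation at the next state.

**Assumption 1.3 (Landscape).**

(a) The set $\Gamma=\{\theta\in\mathbb S:L(\theta)=0\}$ is a nonempty finite disjoint union of compact submanifolds of positive codimension. On $\Gamma$, the kernel of the Hessian in $T_\theta\mathbb S$ is $T_\theta\Gamma$.

(b) Every other critical point is a strict saddle, meaning that its Hessian has a negative eigenvalue.

**Assumption 1.4 (Noise).** For $\theta\notin\Gamma$, the vector $\xi=g/\sqrt{L(\theta)}$ has a positive density $p_\theta$ on $T_\theta\mathbb S$. For every $r$ we have $p_\theta(\xi)\le C_r(1+|\xi|)^{-r}$. With $\mu=\nabla L/\sqrt L$ denoting the mean of $\xi$,
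$$|p_\theta(\xi)-p_{\theta'}(\xi')|\le C|\xi-\xi'|+C(1+|\xi|)\big(|\theta-\theta'|+|\mu(\theta)-\mu(\theta')|\big).$$

Positivity need not be uniform near $\Gamma$. Since $\Gamma$ is a null set, the chain stays in $\mathcal X=(\mathbb S\setminus\Gamma)\times(0,\infty)$. The norm $\|\cdot\|$ is total variation distance, with values in $[0,1]$.

**Definition 1.5 (Fast Equilibrium).** Fast equilibrium holds if there are probability measures $\pi_\varepsilon$ with the following property. For every $z\in\mathcal X$ and $\delta>0$ there is $T$ such that $\|P^t(z,\cdot)-\pi_\varepsilon\|\le\delta$ for all small $\varepsilon$ and all $t\ge T/\varepsilon$.

Throughout, $\varepsilon$ is small, $N=\lfloor1/\varepsilon\rfloor$ and $\sigma=h\sqrt L$, so that $v=\sigma^2|\xi|^2$. Positive constants $c,C$ may change between lines and **never depend on $\varepsilon$**.

Assumption 1.3(a) implies that $\sqrt L$ is Lipschitz and comparable to the distance from $\Gamma$, and that $|\nabla L|^2\ge cL$ near $\Gamma$. Assumption 1.4 bounds all moments of $\xi$ uniformly. Because the density is bounded, it also gives
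$$\mathbb E|\xi|^{-1}\le C,\qquad \Pr(|\xi|\ge c)\ge\tfrac12,\qquad \mathbb E\,\xi\xi^\top\succeq cI\ \text{ on }T_\theta\mathbb S.$$

## 2 Deriving Fast Equilibrium

**Theorem 2.1 (Global Fast Equilibrium).** *Under Assumptions 1.3 and 1.4, there are $b,c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the chain has a unique stationary law $\pi_\varepsilon$ and the following hold.*

1. *For all $z=(\theta,h)\in\mathcal X$ and $t\ge0$,*
$$1-Ch^2e^{2\varepsilon t}\ \le\ \|P^t(z,\cdot)-\pi_\varepsilon\|\ \le\ C\,(h^{-2}+h^4)\,L(\theta)^{-b\varepsilon}\,e^{-c\varepsilon t}.$$
2. *The equilibrium loss satisfies $c\varepsilon\le\mathbb E_{\pi_\varepsilon}L\le C\varepsilon$.*
3. *Every open set $O\subset\mathbb S$ meeting $\Gamma$ has $\pi_\varepsilon(\theta\in O)\ge c_O>0$, with $c_O$ independent of $\varepsilon$.*

Thus accuracy $\delta$ is reached after
$$O\!\left(\frac{1+|\log h_0|+\log(1/\delta)}{\eta\lambda}+\log\frac1{L(\theta_0)}\right)$$
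steps. For small $h_0$, the lower bound shows that $\Omega(\log(1/h_0)/\eta\lambda)$ steps are needed. Part 3 shows that every basin takes part in the equilibrium.

**Corollary 2.2.** *Take two runs with the same $\eta$ and $\lambda$, whose initial states have fixed laws on $\mathcal X$. For each $\delta>0$ there is $T$ such that, after $T/\eta\lambda$ steps, their network functions are within $\delta$ in total variation. This remains true after any common subsequent training.*

*Proof.* Integrate the upper bound, truncated at $1$, against each initial law. Use $L^{-b\varepsilon}\le L^{-1}$ and dominated convergence to choose $T$. Maps and Markov kernels do not increase total variation. ∎

These are the discrete versions of the ordinary and strong forms of the conjecture. The proof of Theorem 2.1 uses five lemmas. The proofs of Lemmas 2.3, 2.6 and 2.7 are in Appendix A.

### 2.1 Spikes Recur

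A compact set $K\subset\mathcal X$ consists of states whose loss is bounded below and whose effective LR is of constant size. We think of a visit to $K$ as a spike.

**Lemma 2.3 (Drift).** *There are a compact $K\subset\mathcal X$, a number $b>0$, and a function $F\ge3/4$ comparable to $h^{-2}+h^4$, all independent of $\varepsilon$, such that $V=FL^{-b\varepsilon}$ satisfies*
$$PV\le(1-\varepsilon/8)V+C\mathbf 1_K,\qquad PF\le(1+C\varepsilon)F-cL+C\mathbf 1_K. \tag{2}$$

**Lemma 2.4 (Spikes Are Rare).** *For every compact $K\subset\mathcal X$ and every initial state, the expected number of visits to $K$ in $N$ steps is at most $C_K$.*

*Proof.* By (1), $\log h_{t+1}=\log h_t+\varepsilon-\log(1+v_t)$. The sum of $\log(1+v_t)$ from the first visit until just before the last is therefore at most $1+\operatorname{osc}_K\log h$. Hence
$$\sum_{t<N}\mathbf 1_K(z_t)\min\{1,\log(1+v_t)\}\le2+\operatorname{osc}_K\log h.$$
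On $K$, the minimum has conditional expectation at least $c$. ∎

### 2.2 A Spike Can Lead Anywhere

**Lemma 2.5 (Restart).** *Let $K,\Lambda\subset\mathcal X$ be compact, with $\max_\Lambda h\le e^{-5}\min_Kh$. Then $P^k(z,\cdot)\ge c\,\mathrm{Leb}|_\Lambda$ for all $z\in K$, $k\in\{3,4\}$ and $\varepsilon\in[0,1]$.*

*Proof.* The path $(\theta_1,\dots,\theta_k)$ has a positive density wherever it avoids $\Gamma$ and consecutive inner products are positive. On that set the density is continuous, jointly with $(z,\varepsilon)$. By (1),
$$h_k=e^{k\varepsilon}h_0\Pi,\qquad \Pi=\prod_{i<k}\langle\theta_i,\theta_{i+1}\rangle^2.$$

Fix a target $(\theta',h')\in\Lambda$. Equally spaced points on a shortest geodesic from $\theta_0$ to $\theta_k=\theta'$ give $\Pi\ge1/64>e^{-5}$. Moving $\theta_1$ alone lowers $\Pi$ continuously to zero, so we can stop at $\Pi=e^{-k\varepsilon}h'/h_0$.

The gradient of $\Pi$ in $\theta_i$ vanishes only when $\theta_i$ is the midpoint of its neighbors. As $\theta_1$ has moved, the gradients in both $\theta_1$ and $\theta_2$ are nonzero. Each intermediate point $\theta_i$ is therefore a submersion on this level set of $\Pi$. Since $\Gamma$ is null, we can perturb within the level set so that the path avoids $\Gamma$.

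At this path, the map to $(\theta_k,h_k)$ is a submersion. The implicit function theorem gives a lower density bound near the target, uniformly for nearby $(z,\varepsilon)$. Compactness finishes the proof. ∎

### 2.3 Spike Times Spread Out

**Lemma 2.6 (Spread).** *For every compact $K\subset\mathcal X$ there are compact sets $K'\supset K$ and $\Lambda$ in $\mathcal X$, a probability measure $\nu$ on $\Lambda$ with bounded density, and an integer $J>8$, all independent of $\varepsilon$, such that $\max_\Lambda h\le e^{-5}\min_{K'}h$ and*
$$\sum_{n=1}^{JN}\min\{\varepsilon,\ \nu P^n(K')\}\ge c.$$

**Lemma 2.7 (Synchronization).** *Let $Y$ be a random integer in $[0,JN]$ whose atoms have mass at most $C_1/N$. Let $\phi$ be the law of $Y$ plus an independent uniform element of $\{3,4\}$. For each $T\ge1$ there are $k$ and $c$, depending only on $J,C_1,T$, such that for large $N$ and all integers $|a|\le TN$,*
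$$\sum_s\min\{\phi^{*k}(s),\phi^{*k}(s+a)\}\ge c.$$

### 2.4 Proof of Theorem 2.1

Take $K,V$ from Lemma 2.3 and then $K',\nu,J$ from Lemma 2.6. By Lemma 2.5, both $P^3(z,\cdot)$ and $P^4(z,\cdot)$ dominate $c\nu$ for $z\in K'$.

**Step 1: Moments.** Iterate (2), applying Lemma 2.4 to blocks of length $N$. This gives
$$P^nV\le(1-\varepsilon/8)^nV+C_*\qquad\text{for all }n. \tag{3}$$
The hitting time $\tau$ of $K$ satisfies $\Pr_z(\tau>t)\le\frac43V(z)(1-\varepsilon/8)^t$. Fix an integer $T$ such that $\Pr_z(\tau\le TN)\ge1/2$ whenever $V(z)\le8C_*$.

**Step 2: A renewal inequality.** Start from $\nu$. Let $\tau_1<\tau_2<\cdots$ be the positive times spent in $K'$, and let $R$ count those up to $JN$. Lemma 2.4 and the Markov property give $\mathbb ER^2\le C$, so $\mathbb E\max(R-I,0)\le C/I$. For a large constant $I$, Lemma 2.6 therefore yields
$$\sum_{n\le JN}\min\Big\{\varepsilon,\sum_{i\le I}\Pr(\tau_i=n)\Big\}\ge c.$$
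For some $i\le I$, the sequence $f(n)=\min\{\varepsilon,\Pr(\tau_i=n)\}$, $n\le JN$, thus has total mass at least $c/I$. Let $Y$ have law proportional to $f$, and define $\phi$ as in Lemma 2.7. The strong Markov property at $\tau_i$ gives
$$\nu P^n\ge c\sum_s\phi(s)\,\nu P^{n-s}\qquad(n\ge JN+4). \tag{4}$$

**Step 3: Overlap.** Take $k$ from Lemma 2.7. Set $n_0=TN+3+k(JN+4)$ and $Q=P^{n_0}$. If $V(z)\le8C_*$, let $a_z$ be the law of $\tau$ conditioned on $\tau\le TN$. Restarting at $\tau$ and applying (4) $k$ times gives
$$Q(z,\cdot)\ge c\sum_ta_z(t)\sum_s\phi^{*k}(s-t)\,\nu P^{n_0-3-s}.$$
For two such states $z,z'$, both $Q(z,\cdot)$ and $Q(z',\cdot)$ therefore dominate
$$c\sum_{t,t'}a_z(t)a_{z'}(t')\sum_s\min\{\phi^{*k}(s-t),\phi^{*k}(s-t')\}\,\nu P^{n_0-3-s}.$$
By Lemma 2.7, this measure has mass at least a constant $\alpha\in(0,1)$.

**Step 4: Contraction.** Following Hairer & Mattingly (2011), set $\kappa=\alpha/(2C_*)$ and $\|m\|_\kappa=\int(1+\kappa V)\,d|m|$. For $z\ne z'$, put $W=V(z)+V(z')$, so that $\|\delta_z-\delta_{z'}\|_\kappa=2+\kappa W$. By (3), $QV\le V/2+C_*$. Together with Step 3, this gives
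$$\|(\delta_z-\delta_{z'})Q\|_\kappa\le\begin{cases}2-\alpha+\kappa W/2,&W\le8C_*,\\ 2+3\kappa W/4,&W>8C_*.\end{cases}$$
Both expressions are at most $\rho(2+\kappa W)$, where $\rho=\max\{1-\frac\alpha2,\frac{2+3\alpha}{2+4\alpha}\}<1$.

Integrating over the positive and negative parts of a difference of measures shows that $Q$ contracts probability measures with finite $V$-moment. Its fixed point $\pi_\varepsilon$ is $P$-invariant and satisfies $\pi_\varepsilon(V)\le2C_*$. Since $n_0\le C/\varepsilon$,
$$\|P^t(z,\cdot)-\pi_\varepsilon\|\le CV(z)e^{-c\varepsilon t}.$$
This proves the upper bound and uniqueness.

**Step 5: The remaining claims.** Since $V\ge ch^{-2}$, we have $\pi_\varepsilon(h\le r)\le Cr^2$. The lower bound in Part 1 follows from $h_t\le h_0e^{\varepsilon t}$.

Lemma 2.4 gives $\pi_\varepsilon(K)\le C\varepsilon$. Integrating the two inequalities in (2) then gives $\pi_\varepsilon(K)\ge c\varepsilon$ and $\pi_\varepsilon(L)\le C\varepsilon$. As $L\ge c$ on $K$, Part 2 follows.

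For Part 3, take a small ball $O'\subset O$ centered on $\Gamma$. For $\theta\in O'$ and $h$ below a constant $h_*$, Taylor's formula gives $\mathbb EL_+\le(1-2ch)L$. Hence
$$\mathbb E\sqrt{L_+}\le\sqrt L-c\sigma,\qquad \mathbb E|\theta_+-\theta|\le C\sigma.$$
While $h\le h_*$, the expected length of the path up to its exit from $O'$ is thus at most $C\sqrt{L(\theta_0)}$. A run started close enough to the center, with $h_0\le e^{-T}h_*$, therefore stays in $O'$ for $TN$ steps with probability at least $1/2$. A stationary run hits $K$ by time $TN$ with probability at least $1/4$. By Lemma 2.5, it reaches such a starting state three steps later with probability at least a constant. Evaluating at time $TN+3$ proves Part 3. ∎

## 3 Examples Illustrating the Assumptions

**Case 1: Minibatch SGD with no added noise.** Let the model be $\langle x,w/|w|\rangle^2$, with inputs $x\sim\mathcal N(0,I)$ and labels $\langle x,\theta^*\rangle^2$, where $\theta^*\in\mathbb S$. The sample loss is a quarter of the squared error. Each step uses a fresh batch of size $B\ge4d+6$. Then $L=1-\langle\theta,\theta^*\rangle^2$, which satisfies Assumption 1.3 and has two basins.

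To check Assumption 1.4, write $\theta^*=\theta\cos\alpha+e\sin\alpha$, where $e\perp\theta$ is a unit vector and $\alpha\in(0,\pi)$. Put $a=\langle x,\theta\rangle$, $x'=x-a\theta$ and $a'=\langle x,e\rangle$. Then $\xi$ is the average of $B$ independent copies of
$$\xi_1=a\big((a^2-a'^2)\sin\alpha-2aa'\cos\alpha\big)\,x'.$$
In an orthonormal frame of $T_\theta\mathbb S$ starting with $e$, its law depends only on $\alpha$.

For every $\alpha\in[0,\pi]$, each unit projection of $\xi_1$ is a nonzero homogeneous quartic in $x$. By compactness, its fourth derivative in some unit direction is a constant of modulus at least $c$. Van der Corput's lemma (Stein, 1993, Ch. VIII) says that
$$\Big|\int e^{i\tau f}\psi\Big|\le C\tau^{-1/4}\big(\|\psi\|_\infty+\|\psi'\|_1\big)\qquad\text{when }|f^{(4)}|\ge1.$$
Apply it along that direction. The characteristic function of $\xi_1$ at frequency $k$ is then $O(|k|^{-1/4})$, and its $\alpha$-derivative is trivially $O(|k|)$. Since $(B-1)/4>d+1$, Fourier inversion shows that $\xi$ has a bounded density that is Lipschitz in $(\alpha,\xi)$. A Lipschitz density with all moments bounded decays faster than every power.

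Next, $\mu=-2e\cos\alpha$. The vector $e$ is determined by $(\theta,\mu)$ in a Lipschitz way: use this formula when $|\cos\alpha|\ge1/2$, and use $\theta$ alone when $|\cos\alpha|\le3/4$. Changing frames gives the required Lipschitz bound.

Finally, the scalar factor in $\xi_1$ is a cubic in $a$ with leading coefficient $\sin\alpha>0$, so $\xi_1$ has full support. The sum of the other $B-1$ copies has a continuous density. Hence $p_\theta>0$ everywhere, and Theorem 2.1 applies.

**Case 2: An overparameterized network with Gaussian noise.** For any $L$ satisfying Assumption 1.3(a), the model $g\sim\mathcal N(\nabla L,\,L\,\Sigma(\theta))$ satisfies Assumption 1.4 whenever $\Sigma$ is smooth and positive definite on tangent spaces.

For a concrete landscape, take the normalized quadratic network $|Wx|^2/|W|_F^2$, with more hidden units than input dimensions, and squared loss on finitely many samples. Suppose the label vector is attainable and is a regular value of the prediction map. By Sard's theorem, the second condition excludes only a null set. Then Assumption 1.3(a) holds.

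Part (b) follows from a standard argument for factorized convex problems. On $\mathbb S$, write $L=R(X)$, with $X=W^\top W$ and $R$ convex. Put $G=\nabla R(X)$, and choose a unit vector $u$ with $W^\top u=0$. At a critical point, the Hessian form in the direction $ua^\top$ equals $2a^\top(G-\langle G,X\rangle I)a$. If this is never negative, then $X$ minimizes $R$ over positive semidefinite matrices of trace one, so $L=0$.

Here different interpolants generally disagree on test inputs. Corollary 2.2 shows that the law of these predictions forgets the initialization.

## 4 The Role of Spurious Minima

Full-support noise alone does not give fast mixing. At a local minimum of positive loss, the noise keeps the weights large and the effective LR small, so spikes stop.

**Theorem 4.1 (Characterization).** *Suppose Assumptions 1.3(a) and 1.4 hold. Suppose also that every critical point outside $\Gamma$ is either a strict saddle or a nondegenerate local minimum on $\mathbb S$. Let $\mathcal M$ be the finite set of these minima. Then fast equilibrium holds if and only if $\mathcal M=\emptyset$.*

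*If $\mathcal M\neq\emptyset$, fix $\delta>0$ and an integer $q\ge3$. The following hold for small $\varepsilon$, with $r$ and $T$ independent of $\varepsilon$.*

1. *There is $r>0$ such that a run started within $r$ of $\theta^\circ\in\mathcal M$, with $h_0\le r$, stays within $\delta$ of $\theta^\circ$ for $\varepsilon^{-q/2}$ steps, with probability at least $1-\delta$.*
2. *For every initial state there is $T$ such that $\operatorname{dist}(\theta_t,\mathcal M)\le\delta$ for all $T/\varepsilon\le t\le\varepsilon^{-q/2}$, with probability at least $1-2\delta$.*

Part 1 is a discrete counterpart of the trapping found by Wang & Wang (2022) and Li, Wang & Wang (2024). It shows that two spurious minima with different predictions defeat the conjecture even in function space. With exactly one spurious minimum, Part 2 shows that the predictions do forget the initialization, by concentrating at that minimum. The proof is in Appendix A.5.

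## 5 Conclusions

For the losses and noise considered here, the exponential LR schedule equilibrates the weights globally in $O(1/\eta\lambda)$ steps exactly when all local minima interpolate. The instability that prevents convergence also carries the iterates between basins.

The results have limits. The constants depend on the loss, the noise and the dimension, and may be very large. Assumption 1.4 excludes noise with finite support. It also excludes noise confined to a proper subspace, as happens when several parameter groups are separately scale-invariant. These cases remain open, as do momentum and approximate interpolation.

## A Omitted Proofs

### A.1 One-Step Estimates

**Lemma A.1.** *Put $\bar h=\max(1,h)$. If $\sigma\le1$, then $\mathbb E(\bar h^2L/L_+)^{1/4}\le C$. If $\sigma\ge1$, then $\mathbb EL_+^{-1/4}\le C\sigma^{1/2}$.*

*Proof.* On the hemisphere around $\theta$, the density of $\theta_+$ at $\theta'$ is
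$$\sigma^{-d}p_\theta(-u/\sigma)(1+|u|^2)^{(d+1)/2},\qquad u=\theta'/\langle\theta,\theta'\rangle-\theta.$$
For $\sigma\ge1$ this is at most $C\sigma$. Hence $\Pr(L_+\le s^2)\le C\sigma s$, which gives the second claim.

For $\sigma\le1$ the density is at most $C\sigma^{-d}(1+|\theta'-\theta|/\sigma)^{-d}$. The set $\{L\le s^2\}$ meets a ball of radius $r$ in area at most $Csr^{d-1}$. Summing over dyadic annuli gives $\Pr(L_+\le s^2)\le Cs/\sigma$. This proves the first claim for $h\ge1$.

If $h\le1$ and $s\le1/2$, the event $L_+\le s^2L$ also forces $h|\xi|\ge c$. Its probability is thus at most $C\min(s/h,h^3)\le Cs^{3/4}$, which suffices. ∎

By the Morse–Bott lemma, each point of $\Gamma$ is the origin of a smooth chart $\varphi=(y,x)\in\mathbb R^{d-m}\times\mathbb R^m$ in which $L=|x|^2$. If $m=d$, ignore $y$. Fix a small $r_0$ such that the chart covers $|y|,|x|\le4r_0$. Put
$$\omega=x/|x|,\qquad \zeta=(\zeta^y,\zeta^x)=\big(\varphi(\theta_+)-\varphi(\theta)\big)/|x|,$$
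and let $\tilde q_{\theta,h}$ be the density of $\zeta$ on the region $|x||\zeta|\le r_0$.

In this chart $\mu=2\sum_i\omega_i\nabla x_i$. By Assumption 1.4, $p_\theta$ therefore has a limit as $|x|\to0$ with $(y,\omega)$ fixed, and the limit satisfies the same upper and Lipschitz bounds. Let $q_{y,h}(\omega,\cdot)$ be the density of $-h\,D\varphi\,\xi$ under this limit law. We call it the *frozen* density.

**Lemma A.2.** *Let $h,h'$ range over a compact subset of $(0,\infty)$, and let $|y|,|y'|,|x|\le2r_0$. If $|x||\zeta|\le r_0$, then*
$$|\tilde q_{\theta,h}(\zeta)-q_{y',h'}(\omega,\zeta)|\le C\big(|x|+|y-y'|+|\log(h/h')|\big)(1+|\zeta|)^2. \tag{5}$$
*Under the frozen density, put $R=|\omega+\zeta^x|$ and $M=(1+|\zeta|)^2/q_{y,h}(\omega,\zeta)$. Then $\mathbb E(\log R)^2$, $\mathbb EM^{1/2}$ and the density of $(\omega+\zeta^x)/R$ on the unit sphere are bounded. Moreover, for all $h>0$,*
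$$\mathbb ER^2\le1-ch+Ch^2,\qquad\mathbb ER^{-1/2}\le Ch^{-1/2}. \tag{6}$$

*Proof.* Inverting the update gives $\xi=-h^{-1}D\varphi^{-1}\zeta+O(|x||\zeta|^2)$, with Jacobian $h^{-d}|\det D\varphi|^{-1}(1+O(|x||\zeta|))$. Assumption 1.4 now gives (5).

The frozen density and its marginals are bounded and decay faster than every power. This gives the two moment bounds and, in polar coordinates, the bound on the density of the direction.

Finally, $\mathbb E\langle\omega,\zeta^x\rangle=-h|\mu|^2/2\le-ch$, and each coordinate of $\zeta^x$ has density at most $C/h$. These facts give (6). ∎

### A.2 Proof of Lemma 2.3

We need two auxiliary functions. The first handles saddles when the effective LR is small.

**Lemma A.3.** *For every $A>0$ there are $h_1\in(0,1]$ and a smooth function $U:\mathbb S\to[-1,1]$, equal to $L$ near $\Gamma$, such that $\mathbb EU_+-U\le-A\sigma^2$ for $h\le h_1$.*

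*Proof.* Let $Z$ be the compact set of strict saddles, and let $H=\nabla^2L$. Fix a neighborhood of $Z$ whose closure contains no other critical point. On it, put $\chi=\chi_0(a^{-1}\log|\nabla L|^2)$, where the smooth cutoff $\chi_0$ equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For large $a$, the function $\chi$ extends smoothly by zero. Define
$$U=L-\chi\,\langle\nabla L,e^{-tH}\nabla L\rangle.$$

We have $He^{-tH}\preceq I/(et)$ and $|\nabla\chi|\le C/(a|\nabla L|)$. Also $|\nabla L|\le e^{-a/2}$ on the support of $\chi$. Choosing $t$ large and then $a$ large gives $|U|\le1$ and
$$\langle\nabla L,\nabla U\rangle\ge\Big(1-\frac2{et}-C_te^{-a/2}-\frac{C_t}a\Big)|\nabla L|^2\ge\tfrac12|\nabla L|^2.$$
On $Z$ we have $\nabla^2U=H-2He^{-tH}H$, so $\mathbb E\langle\xi,\nabla^2U\,\xi\rangle\le C-ce^{ct}$. For large $t$, this quantity is at most $-4A$ on a neighborhood of $Z$.

Extend $U$ by scale invariance, so that $U_+=U(\theta-hg)$. Its derivatives are bounded on $\{|w|\ge1\}$, and Taylor's formula gives
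$$\mathbb EU_+-U\le-\tfrac h2|\nabla L|^2+\tfrac{\sigma^2}2\,\mathbb E\langle\xi,\nabla^2U\,\xi\rangle+C\sigma^3.$$
Near $Z$, the second term proves the claim for small $h$. Elsewhere $|\nabla L|^2\ge cL$, and the first term proves it. ∎

The second function rules out hovering. It exists whether $\Gamma$ is stable, unstable or marginal at the current LR.

**Lemma A.4.** *For $0<h_1<h_3$ there is a function $\Psi$, with $\Psi$ and $h\partial_h\Psi$ bounded, such that*
$$P_0\Psi-\Psi\le-\tfrac14L^{1/4}\mathbf 1_{[h_1,h_3]}(h)+C\min(1,\sigma^2)$$
*whenever $L$ is sufficiently small or $h\notin[h_1/2,2h_3]$.*

*Proof.* Fix a point of $\Gamma$, a chart centered there, and $h>0$. Under the frozen density, define
$$T_pf(\omega)=\mathbb E\big[R^pf\big((\omega+\zeta^x)/R\big)\big]$$
on $L^2$ of the unit sphere in $\mathbb R^m$. If $k(\omega,\cdot)$ is the density of $\omega+\zeta^x$, then $T_p$ has the continuous kernel
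$$\int_0^\infty r^{p+m-1}k(\omega,r\omega')\,dr.$$
Thus $T_p$ is a holomorphic family of compact operators on $\operatorname{Re}p>-1$.

The functions $s\mapsto e^{ms}k(\omega,e^s\omega')$ form a compact subset of $L^1(\mathbb R)$. By the Riemann–Lebesgue lemma, $\|T_{i\tau}\|\to0$ as $\tau\to\infty$, so $I-T_p$ is invertible for some $p$. The analytic Fredholm theorem (Reed & Simon, 1980, Theorem VI.14) says that such a family is then invertible outside a discrete set. Choose a real $p\in(1/4,1/2)$ outside that set and solve $f-T_pf=1$. The solution is real and continuous, though it need not be positive.

Let $\psi$ equal $|x|^pf(\omega)$ times a cutoff that is $1$ near the center of the chart. Then $|\psi|\le CL^{1/8}$. As the state approaches the chosen point and LR,
$$(P_0\psi-\psi)/|x|^p\to-1\qquad\text{uniformly in }\omega.$$
Indeed, (5) controls bounded $\zeta$, and the bound $|\psi_+|\le C|x|^p(1+|\xi|)$ controls the tails. Hence $P_0\psi-\psi\le-\frac12L^{1/4}$ on a neighborhood.

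Cover $\Gamma\times[h_1/2,2h_3]$ by finitely many such neighborhoods. Take a smooth subordinate partition of unity $\chi_i$ near this set, and put $\Psi'=\sum_i\chi_i\psi_i$. For $h\in[h_1/2,2h_3]$ and small $L$,
$$P_0\Psi'-\Psi'=\sum_i\chi_i(P_0\psi_i-\psi_i)+\sum_i\mathbb E\big[(\chi_{i,+}-\chi_i)\psi_{i,+}\big]\le-\tfrac12L^{1/4}+CL^{5/8}\le-\tfrac14L^{1/4}.$$

Finally set $\Psi=\chi(h)\Psi'$, where the smooth cutoff $\chi\ge0$ equals $1$ on $[h_1,h_3]$ and is supported in $[h_1/2,2h_3]$. Then
$$P_0\Psi-\Psi=\chi\,(P_0\Psi'-\Psi')+\mathbb E\big[(\chi_+-\chi)\Psi'_+\big].$$
Since $|\chi_+-\chi|\le C\min(1,v)$, the claim follows. ∎

*Proof of Lemma 2.3.* **Step 1: The chain without WD.** Let $h_2\ge2$ be a constant to be chosen in Step 3. Put $s=h/h_2$ and
$$F_0=s^{-2}(2+U)+s^4\ge1.$$
By (1),
$$P_0F_0-F_0\le s^{-2}\big(\mathbb EU_+-U+C_1(\sigma^2+\sigma^4)\big)-cs^4\min(1,\sigma^2),$$
where $C_1$ depends only on the noise. Take $U,h_1$ from Lemma A.3 with $A=2C_1+1$. For $h\le h_1$, the right side is at most $-s^{-2}\sigma^2$.

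Since $|U|\le CL$, we always have $\mathbb E|U_+-U|\le C(L+\sigma^2)$. For $h\ge1$, the first term is therefore at most $Cs^{-2}h^4\min(1,\sigma^2)$. The negative term dominates it once $h$ exceeds a large constant $h_3$. In summary,
$$P_0F_0-F_0\le\begin{cases}-cF_0\min(1,\sigma^2),&h\notin[h_1,h_3],\\ CL,&h\in[h_1,h_3].\end{cases}$$

Set $F=F_0+\kappa\Psi$, with $\kappa$ small enough that $\kappa(|\Psi|+|h\partial_h\Psi|)\le1/4$. Set $K=\{L\ge\delta,\ h_1/2\le h\le2h_3\}$. Choosing first $\kappa$ and then $\delta$ small, Lemma A.4 gives
$$P_0F\le F-cF\min(1,\sigma^2)\qquad\text{outside }K. \tag{7}$$

**Step 2: Adding WD.** We have $h\partial_hF_0=-2F_0+6s^4$. It follows that $h\partial_hF\le6F$ everywhere, and $h\partial_hF\le-F/2$ for $s\le3/4$. A step of $P$ is a step of $P_0$, which lowers $h$, followed by $h\mapsto e^\varepsilon h$. Therefore
$$PF\le e^{6\varepsilon}P_0F\ \text{ everywhere},\qquad PF\le e^{-\varepsilon/2}P_0F\ \text{ if }h\le h_2/2. \tag{8}$$
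Since $F\min(1,\sigma^2)\ge cL$, this proves the second inequality in (2). We also have $F_+/F\le5(1+v)^2$, for any choice of $h_2$.

**Step 3: The case $\sigma\le1$.** Lemma A.1 and Cauchy–Schwarz give
$$\mathbb E\big[(F_+/F)(\bar h^2L/L_+)^{1/8}\big]\le C_0,$$
with $C_0\ge1$ independent of $h_2$. Choose $b=1/(32C_0)$ and $h_2=2e^{4/b}$. The inequality $r^{b\varepsilon}\le1+8b\varepsilon r^{1/8}$ yields
$$PV/V\le\bar h^{-2b\varepsilon}\big(PF/F+\varepsilon/4\big).$$
Outside $K$, apply (7) and (8). If $h\le h_2/2$, the right side is at most $e^{-\varepsilon/2}+\varepsilon/4$. Otherwise it is at most $e^{-8\varepsilon}e^{7\varepsilon}$. Both bounds are at most $1-\varepsilon/8$.

**Step 4: The case $\sigma>1$.** Here $h\ge\sigma$, and
$$F_+/F\le C\big((1+v)^{-4}+h^{-6}(1+v)^2\big).$$
Using $(1+v)^{-8}\le\sigma^{-1}|\xi|^{-1}$, we get $\mathbb E(F_+/F)^2\le C/\sigma$. By Lemma A.1 and Cauchy–Schwarz, $\mathbb E[(F_+/F)(L/L_+)^{1/8}]\le C$. Outside $K$, we obtain
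$$PV/V\le PF/F+C\varepsilon\le e^{6\varepsilon}(1-c)+C\varepsilon\le1-\varepsilon/8.$$

On $K$, the moment bounds in Steps 3 and 4 give $PV\le C$. ∎

### A.3 Proof of Lemma 2.6

We first count excursions of a frozen chain whose LR grows exactly exponentially. We then transfer them to SGD by a change of variables.

**Step 1: The frozen chain.** Fix one chart. By (6), we can choose $u_0$ and $\beta>0$ such that $e^{u_0+9}\le\min_Kh$ and $\mathbb ER^2\le e^{-4\beta}$ for $\log h\in[u_0,u_0+9]$.

For parameters $|\bar y|\le r_0$ and $u\in[u_0,u_0+\varepsilon]$, put $\hat h_k=e^{u+\varepsilon k}$. Starting from a unit vector $X_0$, define
$$X_{k+1}=X_k+|X_k|\zeta_k^x,\qquad\zeta_k\sim q_{\bar y,\hat h_k}(\omega_k,\cdot),\qquad\omega_k=X_k/|X_k|.$$
Put $S_k=\log|X_k|$ and $\Delta_k=|S_k-S_{k-1}|$. Let $M_k$ be the variable $M$ of Lemma A.2 at step $k$. All estimates below are uniform in $(\bar y,u)$.

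The process $e^{4\beta k}|X_k|^2$ is a supermartingale for $k\le8N$. For a large constant integer $J$, (6) also gives
$$\mathbb Ee^{-S_{JN}/2}\le\prod_{k<JN}C\hat h_k^{-1/2}\le e^{-N}.$$
Fix this $J$. The LRs $\hat h_k$, $k\le JN$, now lie in a fixed compact set. By Markov's inequality, with probability at least $1/2$,
$$S_N,\,S_{8N}\le-\beta N,\qquad S_{JN}\ge0,\qquad\sum_{k\le JN}\Delta_k^2\le CN. \tag{9}$$

**Step 2: Good pairs.** Put $\gamma=\beta/(4J)$, and let $D$ be a large constant. Consider pairs with $1\le i\le N$ and $8N<j\le JN$. Set $d_k=k-i$ for $k<8N$ and $d_k=j-k$ for $k\ge8N$. Call $(i,j)$ *good* if:

- (G1) $|S_i-S_j|\le D$;
- (G2) $S_k\le S_i+D-\gamma(k-i)$ for $i\le k\le8N$;
- (G3) $S_k\le S_j-\gamma(j-k)$ for $8N\le k\le j$;
- (G4) $M_k\le De^{\gamma d_k/4}$ for $i\le k<j$.

Let $a(n)$ be the expected number of good pairs with $j-i=n$, averaged over $(\bar y,u)$. We claim that
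$$a(n)\le C,\qquad\sum_na(n)\ge cN. \tag{10}$$

For the first bound, suppose $(i,j)$ and $(i+l,j+l)$ are both good, with $l>0$. Conditions (G1)–(G3) give
$$-D\le S_{i+l}-S_{j+l}\le S_i+D-\gamma l-S_j\le2D-\gamma l.$$
Hence $l\le3D/\gamma$.

For the second bound, put $Z_k=S_k-\gamma(k-8N)$ for $8N\le k\le JN$. On the event (9), let $\mathcal J$ be the set of times at which $Z$ sets a new strict maximum with value in $(-\beta N,-\beta N/2]$. Off that event, let $\mathcal J$ be empty.

On (9), $Z$ starts at or below $-\beta N$ and ends at or above $-\beta N/4$. Its running maximum thus crosses the interval using at most $|\mathcal J|+1$ jumps, each bounded by the corresponding $\Delta_k$. Cauchy–Schwarz gives $\beta N/2\le\sqrt{(|\mathcal J|+1)CN}$. Therefore $\mathbb E|\mathcal J|\ge c_1N$, with $c_1$ independent of $D$.

Every $j\in\mathcal J$ satisfies (G3) and $-\beta N<S_j<0$. These heights $S_j$ are at least $\gamma$ apart. Let $i(j)$ be the first $i$ with $S_i\le S_j$. Then $1\le i(j)\le N$, and each value $i$ is used at most $1+\Delta_i/\gamma$ times.

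Call an index $l$ *tame* if $M_k\le De^{\gamma|k-l|/4}$ for all $k<JN$. Since $\mathbb EM_k^{1/2}\le C$, an index fails to be tame with probability at most $CD^{-1/2}$. Call $i$ *bad* if it is not tame, if $\Delta_i>D$, or if (G2) fails. By the maximal inequality for the supermartingale in Step 1, (G2) fails with probability at most $e^{-2D}$. Thus $\Pr(i\text{ is bad})\le CD^{-1/2}$.

The pair $(i(j),j)$ is good unless $i(j)$ is bad or $j$ is not tame. The expected number of these exceptions is at most
$$\sum_{i\le N}\mathbb E\big[(1+\Delta_i/\gamma)\mathbf 1_{\{i\text{ bad}\}}\big]+CJND^{-1/2}\le CND^{-1/4}.$$
Fixing $D$ large proves (10).

**Step 3: Turning good pairs into SGD paths.** Let $\delta$ be a small constant, and define
$$\Lambda=\{|y|\le2r_0,\ \delta\le|x|\le2\delta,\ u_0-1\le\log h\le u_0+2\},$$
$$K_1=\{|y|\le2r_0,\ \delta e^{-D}\le|x|\le2\delta e^D,\ u_0+7\le\log h\le u_0+J+1\}.$$
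Put $K'=K\cup K_1$, and let $\nu$ be uniform on $\Lambda$ in the coordinates $(y,x,\log h)$. Then $\max_\Lambda h\le e^{-5}\min_{K'}h$.

Fix $n$, and an index $i$ such that $(i,j)=(i,i+n)$ is in the allowed range. Goodness depends only on $\bar y,u,\omega_i$ and $\zeta_i,\dots,\zeta_{j-1}$. Let $G_i$ be the set of tuples $(\bar y,u,x_i,\zeta_i,\dots,\zeta_{j-1})$, with $\delta\le|x_i|\le2\delta$, that are good for $\omega_i=x_i/|x_i|$. Each tuple defines a path $\theta_k=\varphi^{-1}(y_k,x_k)$, $i\le k\le j$, by
$$(y_{k+1},x_{k+1})=(y_k,x_k)+|x_k|\zeta_k,\qquad h_{k+1}=e^\varepsilon h_k\langle\theta_k,\theta_{k+1}\rangle^2.$$
We anchor this path in the middle, by setting $y_{8N}=\bar y$ and $h_{8N}=\hat h_{8N}$. We regard it as an SGD path at times $t=k-i$.

Conditions (G1)–(G3) give $|x_k|\le C\delta e^{-\gamma d_k}$. Also $|\zeta_k|\le CM_k^{1/2}$, so by (G4) step $k$ has length at most $C\delta e^{-3\gamma d_k/4}$. Summing the steps between $k$ and the anchor gives
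$$|x_k|+|y_k-\bar y|+|\log(h_k/\hat h_k)|\le C\delta e^{-3\gamma d_k/4}.$$
For small $\delta$, the path thus stays in the chart, starts in $\Lambda$ and ends in $K_1$. By (5) and (G4),
$$\prod_{k=i}^{j-1}\frac{\tilde q_{\theta_k,h_k}(\zeta_k)}{q_{\bar y,\hat h_k}(\omega_k,\zeta_k)}\ge\prod_{k=i}^{j-1}\big(1-C\delta e^{-\gamma d_k/2}\big)\ge\frac12. \tag{11}$$

**Step 4: Integration.** With $x_i$ and the $\zeta_k$ fixed, $y_i$ is a translate of $\bar y$. Likewise, $\log h_i$ equals $u$ plus a function of $\bar y$. The map $(\bar y,u)\mapsto(y_i,\log h_i)$ is therefore injective with Jacobian one.

One SGD path arises from at most three values of $i$. To see this, suppose it arises from $i<i'$. At times $8N-i'$ and $8N-i$, its values of $\log h$ lie in the same interval of length $\varepsilon$. In the description using $i$, the intervening steps have $d_k\ge7N$. Each of them raises $\log h$ by at least $\varepsilon-Ce^{-10\gamma N}\ge\varepsilon/2$. Hence $i'-i\le2$.

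Together with (11), these facts give
$$\nu P^n(K_1)\ge c\sum_i\int_{G_i}\prod_kq_{\bar y,\hat h_k}(\omega_k,\zeta_k)\ \ge\ c\,\varepsilon\,a(n).$$
For the last inequality, $u$ ranges over an interval of length $\varepsilon$. Integration over $x_i$ makes $\omega_i$ uniform, while under the frozen chain $\omega_i$ has bounded density by Lemma A.2. The lemma now follows from (10). ∎

### A.4 Proof of Lemma 2.7

We first show that
$$|\hat\phi(\vartheta)|^2\le1-c\min(1,N^2\vartheta^2)\qquad(|\vartheta|\le\pi). \tag{12}$$
Let $Y'$ be an independent copy of $Y$. Then
$$|\hat\phi(\vartheta)|^2=\cos^2(\vartheta/2)\,\mathbb E\cos\big(\vartheta(Y-Y')\big).$$
Fix a small constant $r_1$. For $|\vartheta|\ge r_1$, the first factor gives (12).

For $0<|\vartheta|<r_1$, put $r=r_1\min(1,N|\vartheta|)$. At most $C(1+N|\vartheta|)(1+r/|\vartheta|)$ integers $n\in[-JN,JN]$ have $\operatorname{dist}(n\vartheta,2\pi\mathbb Z)\le r$. Their total probability under $Y-Y'$ is at most $C(1/N+r_1)\le1/2$. The second factor is thus at most $1-cr^2$, which proves (12).

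Now use the identity
$$\sum_s\phi^{*k}(s)\phi^{*k}(s+a)=\frac1{2\pi}\int_{-\pi}^\pi|\hat\phi(\vartheta)|^{2k}\cos(a\vartheta)\,d\vartheta.$$
For $|\vartheta|\le1/(TN)$, the cosine is at least $1/2$. Since $|\hat\phi|^2\ge1-CN^2\vartheta^2$, this region contributes at least $c/(TN\sqrt k)$. By (12) and Parseval's identity, the rest contributes at most $(1-c/T^2)^{k-1}C/N$ in absolute value.

For a large constant $k$, the sum is therefore at least $c/N$. Dividing by $\max_s\phi^{*k}(s)\le C_1/N$ proves the lemma. ∎

### A.5 Proof of Theorem 4.1

If $\mathcal M=\emptyset$, Theorem 2.1 gives fast equilibrium. Assume from now on that $\mathcal M\ne\emptyset$.

**Part 1.** Put $\Delta=|\theta-\theta^\circ|^2$, extended by scale invariance. Choose a ball $O$ around $\theta^\circ$, of radius at most $\delta$, on which $\langle\nabla L,\nabla\Delta\rangle\ge c\Delta$ and $L\ge c$. On $\{|w|\ge1\}$ we have $\|\nabla^2\Delta^q\|\le C\Delta^{q-1}$. For $\theta\in O$ and $h\le1$, Taylor's formula and Young's inequality give
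$$\mathbb E\Delta_+^q\le\Delta^q-2ch\Delta^q+Ch^2\Delta^{q-1}+Ch^{2q}\le\Delta^q-ch\Delta^q+Ch^{q+1},$$
$$\mathbb Eh_+^{q-1}\le h^{q-1}(1+C\varepsilon-2ch^2)\le h^{q-1}-ch^{q+1}+C\varepsilon^{(q+1)/2}.$$
For large $C'$, the function $W=\Delta^q+C'h^{q-1}$ therefore satisfies
$$\mathbb EW_+\le W-c\,(h\Delta^q+h^{q+1})+C\varepsilon^{(q+1)/2}. \tag{13}$$
Let $\tau$ be the exit time from $O\times(0,1]$. Since $W_\tau\ge c$, optional stopping gives
$$\Pr(\tau\le\varepsilon^{-q/2})\le C(W_0+\sqrt\varepsilon).$$
Taking $r$ small proves Part 1.

**Part 2.** Let $O'$ be the open $r$-neighborhood of $\mathcal M$. Assumption 1.3(b) was used only in Lemma A.3. The proof of that lemma still applies at every $\theta\notin O'$, and we may take $h_1\le r$. Hence (2) holds outside $\mathcal T=O'\times(0,h_1]$.

By Lemma 2.5, each visit to $K$ leads to $\mathcal T$ within three steps with probability at least $c$. The expected number of visits to $K$ before hitting $\mathcal T$ is thus bounded. Summing (2) up to that hitting time shows that its mean is at most $C(V(z_0)+1)/\varepsilon$. Markov's inequality and Part 1 prove Part 2.

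**Failure of fast equilibrium.** Take $q=3$ and $\delta=1/4$, and start from $z=(\theta^\circ,r)$. Fix any $T>0$ and put $n=\lceil T/\varepsilon\rceil$. For small $\varepsilon$ we have $\Pr(\tau>2n)\ge3/4$. Summing (13) gives
$$\mathbb E\sum_{t<2n\wedge\tau}(h_t\Delta_t^3+h_t^4)\le C.$$
Moreover, (1) gives
$$h_{t+1}^{-2}=e^{-2\varepsilon}\big(h_t^{-2}+2|g_t|^2+h_t^2|g_t|^4\big). \tag{14}$$
Hence $\max_{t\le2n\wedge\tau}h_t^{-2}=O(1/\varepsilon)$ in probability, and so $\sum_{t<2n\wedge\tau}\Delta_t^3=O(\varepsilon^{-1/2})$ in probability. On $\{\tau>2n\}$, the time averages of $\Delta_t$ and of $h_t^2$ therefore tend to zero in probability.

The function $G(\theta)=\mathbb E|g|^2$ is continuous, and $G(\theta^\circ)>0$. Unroll (14), multiply by $\varepsilon$, and replace $|g_t|^2$ and $|g_t|^4$ by their conditional means. The martingale error is $O(\sqrt\varepsilon)$ in $L^2$. On $\{\tau>2n\}$ we obtain, in probability,
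$$\varepsilon h_n^{-2}\to G(\theta^\circ)(1-e^{-2T}),\qquad\varepsilon h_{2n}^{-2}\to G(\theta^\circ)(1-e^{-4T}).$$
The two limits differ, so
$$\liminf_{\varepsilon\to0}\|P^n(z,\cdot)-P^{2n}(z,\cdot)\|\ge\tfrac12.$$
This holds for every $T$, which contradicts Definition 1.5. ∎
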